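# Almost Sure and Mean-Square Stability Coincide in Wide Noisy Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Lyapunov exponent of a wide recurrent neural network (RNN) whose Jacobians carry Gaussian noise. The weights are deterministic and the noise need not be small. Our main result concerns products of independent Gaussian matrices with arbitrary means and covariances. If the factors have bounded expected norm and fluctuate by at most $e^{-L}$ between any two unit vectors, then their almost sure and mean-square growth factors differ by $O(\log L/L)$. This bound is independent of the dimension, and its order is optimal. We also treat neuron-wise multiplicative noise, such as Gaussian dropout, when distinct neurons interact weakly and no single neuron dominates the growth. In both cases the Lyapunov exponent is asymptotically given by an explicit spectral radius. Classical stochastic stabilization therefore disappears at large width, and stability under the injected noise certifies stability once the noise is removed.

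## 1 Introduction

Injecting noise into the hidden states is a common way to train robust RNNs. Lim, Erichson, Hodgkinson and Mahoney [1] study this strategy through discretized stochastic differential equations, which they call *Noisy RNNs* (NRNNs). The noise is present in training and switched off at inference. One benefit they propose is *stochastic stabilization*: multiplicative noise may make an unstable network almost surely stable.

Three growth rates are involved here. A single training run sees the almost sure growth of the product of Jacobians. A noise-averaged quadratic loss sees its mean-square growth. The deployed network sees its noiseless growth. The last two are spectral radii, whereas the first is a Lyapunov exponent, for which formulas are rare.

Stochastic stabilization can occur only in the gap between the almost sure and mean-square rates. That gap is also a risk, because a network that relies on noise for stability becomes unstable at inference. We show that the gap closes as the width grows. The weights may be trained and highly non-normal, and the sequence length is sent to infinity before the width.

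**Contributions.** For discrete-time networks with Gaussian noise:

- we prove a dimension-free comparison of almost sure and mean-square growth for products of Gaussian matrices of arbitrary structure (Theorem 1);
- we show that its error term has the exact order of the largest possible stochastic stabilization (Theorem 2);
- we compute the Lyapunov exponent under the neuron-wise noise of [1], allowing leaks and reciprocal connections (Theorem 3);
- we deduce that stability survives removal of the noise, and we treat nonlinear input-driven networks with weight noise (Corollaries 1 and 2).

**Notation.** We write $\|v\|$ for the Euclidean norm. For a matrix, $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$ are the spectral norm, the Frobenius norm and the largest absolute entry. Its entries are $A^{ij}$, its transpose is $A^\top$, and its spectral radius is $\operatorname{spr}(A)$. The entrywise product is $A\circ B$. The letters $c,C$ denote positive constants, universal unless stated otherwise. All proofs are in the Supplementary Material (**SM**).

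## 2 Related Work

**Noise and Stability in RNNs.** Stabilization by noise is classical in fixed dimension [2, 3], and [1] brought it to noise-injected RNNs. Noise can also suppress chaos by pushing neurons into saturation. That mechanism changes the trajectory, is different from the one studied here, and has been analyzed by mean-field methods for random weights [4, 5]. Eckstein and Srinivasan [6] observe that removing training noise can degrade an RNN. Mean-square stability under independent multiplicative noise channels is well understood in control theory [7, 8].

**Products of Large Random Matrices.** Known high-dimensional formulas for Lyapunov exponents typically use rotational invariance or identically distributed entries [9, 10, 11]. Cook and Derrida [12] relate sparse products to directed polymers with signed weights. Ledrappier and Young [13] prove continuity of the exponents under small noise in fixed dimension. Concentration inequalities for products [14] control growth from above and deviations from the mean. Bandeira, Boedihardjo and van Handel [15] describe the spectrum of a structured Gaussian matrix, and of fixed polynomials in such matrices. To our knowledge, no earlier result identifies the Lyapunov exponent of structured factors under a condition on their weak variance alone.

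**Dimension-Free Inequalities for Polynomials.** The inequalities of Carbery and Wright [16] compare our two growth factors only up to a constant multiple. To make that multiple tend to one, we adapt the method of Nazarov, Sodin and Volberg [17], who combine the localization lemma [18] with the Remez inequality. Our addition is to use only short segments, on which a long matrix product behaves like a polynomial of much lower degree. We also upgrade a second-moment estimate by concentration, an idea that goes back to Frieze [19].

## 3 Noisy Recurrent Networks and Their Jacobians

### 3.1 Noise Injections

A *Gaussian matrix* has the form $X=J+\sum_i g^iJ_i$, where $J$ and the $J_i$ are real deterministic matrices and $g$ is a standard Gaussian vector. Its *weak standard deviation* is
$$
\sigma_*(X)=\sup_{\|u\|=\|v\|=1}\big(\operatorname{Var}u^\top Xv\big)^{1/2}=\sup_{\|\theta\|=1}\Big\|\sum_i\theta^iJ_i\Big\|_2 .
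$$
Such matrices arise as state-to-state Jacobians in two ways.

**Weight noise.** Let $\Xi_t$ be independent $d\times d$ matrices of independent standard Gaussians. A linear or input-gated linear RNN with weight noise has Jacobians $X_t=J(x_t)+\sigma d^{-1/2}\Xi_t$. The noise term has spectral norm close to $2\sigma$, but $\sigma_*(X_t)=\sigma/\sqrt d$.

**Neuron-wise noise.** The NRNN of [1] with step size $\delta$ is
$$
h_t=h_{t-1}+\delta f(h_{t-1},x_t)+\sqrt\delta\,\big(\sigma_1I+\sigma_2\operatorname{diag}f(h_{t-1},x_t)\big)g_t .
$$
Its Jacobian is $I+\delta f'+\sqrt\delta\,\sigma_2G_tf'$, where $G_t=\operatorname{diag}(g_t)$ and $f'=\partial f/\partial h$. The matrix $f'$ is constant when $f$ is affine. It is also constant at an equilibrium of a nonlinear network with constant input and $\sigma_1=0$, which is the usual setting for stochastic stabilization. In both cases
$$
X_t=J+PG_tQ \tag{1}
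$$
for fixed $d\times d$ matrices $J,P,Q$. Gaussian dropout, $X_t=(I+\sigma G_t)W$, also has this form.

### 3.2 Three Growth Factors

Put $\Phi_T=X_T\cdots X_1$. When the $X_t$ are independent copies of $X$, define
$$
\rho_{\det}=\operatorname{spr}(\mathbb EX),\qquad
\rho_0=\lim_{T\to\infty}\|\Phi_T\|_2^{1/T},\qquad
\rho_2=\lim_{T\to\infty}\big(\mathbb E\|\Phi_T\|_2^2\big)^{1/2T}.
$$
By the Furstenberg–Kesten theorem, $\rho_0$ exists almost surely and $\log\rho_0=\lim T^{-1}\mathbb E\log\|\Phi_T\|_2$. This is the Lyapunov exponent. The mean-square factor is explicit: $\rho_2^2=\operatorname{spr}(\mathbb E\,X\otimes X)$. Jensen's inequality gives
$$
\max(\rho_{\det},\rho_0)\le\rho_2 .
$$
Stochastic stabilization means that $\rho_0<1<\rho_{\det}$.

**Remark 1.** Theorem 3 of [1] bounds the continuous-time exponent using only the Frobenius norm of the diffusion coefficient. In that generality the bound fails. Let $\mathrm dh=s\mathsf Rh\,\mathrm dB$ in the plane, where $\mathsf R$ rotates by a right angle. Itô's formula gives $\|h_t\|^2=e^{s^2t}\|h_0\|^2$. The exponent is thus $s^2/2$, while the stated upper bound is $-s^2/2$. The argument in [1] needs a lower bound on the *radial* component of the noise, so it leaves open whether neuron-wise noise stabilizes.

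## 4 Stability under Diffuse Noise

Our first main result allows the law of the Jacobian to change at every step.

**Theorem 1 (Almost sure and mean-square growth agree).** *Let $X_1,\dots,X_T$ be independent Gaussian matrices of compatible sizes. Let $L\ge2$ and $T\ge L^2$, and suppose that for some $\Gamma_t>0$,*
$$
\mathbb E\|X_t\|_2\le\Gamma_t,\qquad \sigma_*(X_t)\le e^{-L}\Gamma_t .
$$
*Put $\Gamma=(\Gamma_1\cdots\Gamma_T)^{1/T}$. For every seminorm $|\cdot|\le\|\cdot\|_2$,*
$$
0\le\big(\mathbb E|\Phi_T|^2\big)^{1/2T}-\exp\Big(\frac1T\mathbb E\log|\Phi_T|\Big)\le C\,\Gamma\,\frac{\log L}{L}.
$$
*In particular, for identically distributed factors,*
$$
\rho_2-C\,\Gamma\,\frac{\log L}{L}\le\rho_0\le\rho_2 .
$$

As an example, let $X=J+\sigma d^{-1/2}\Xi$ with any matrix $J$ and any $\sigma>0$. Second moments evolve by $\Sigma\mapsto J\Sigma J^\top+\sigma^2d^{-1}(\operatorname{tr}\Sigma)I$. Hence $\rho_2$ is the unique $r>\operatorname{spr}(J)$ with
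$$
\frac{\sigma^2}{d}\sum_{k\ge0}\frac{\|J^k\|_F^2}{r^{2k+2}}=1 .
$$
By Theorem 1, this root equals $\rho_0$ up to $C(\|J\|_2+\sigma)\log\log d/\log d$.

The difficulty lies in non-normality. If the leading eigenmatrix of $\Sigma\mapsto\mathbb E\,X^\top\Sigma X$ is well conditioned, one-step concentration in the associated norm suffices. In general that eigenmatrix can be singular or exponentially ill conditioned, and the network can amplify a tiny fluctuation to order one. This effect accounts for the whole error term.

**Theorem 2 (Optimality).** *For every sufficiently large integer $L$ there is a Gaussian matrix $X$ with $\mathbb E\|X\|_2\le4$ and $\sigma_*(X)\le e^{-L}$ such that*
$$
\rho_{\det}=1,\qquad \rho_0\le1-c\,\frac{\log L}{L}.
$$

Multiplying this matrix by a scalar slightly above one gives an unstable network that the noise stabilizes. Together, the two theorems show that the largest possible value of $\rho_{\det}-\rho_0$ has order exactly $\Gamma\log L/L$.

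## 5 Stability under Neuron-Wise Noise

Theorem 1 does not cover (1) at a fixed noise level. A state can be aligned with one row of $Q$, so $\sigma_*$ need not be small. We work instead with the response matrices
$$
K_k=QJ^{k-1}P,\qquad k\ge1 .
$$
The entry $K_k^{ij}$ measures the effect on neuron $i$ of noise injected at neuron $j$, $k$ steps earlier. The mean-square small-gain formula [7, 8], rederived in **SM**, reads
$$
\rho_2=\inf\Big\{r>\operatorname{spr}(J):\ \operatorname{spr}\Big(\sum_{k\ge1}r^{-2k}K_k\circ K_k\Big)<1\Big\}. \tag{2}
$$
We assume $\rho_2>0$, since otherwise $\rho_0=\rho_2=0$. Fix $\alpha,\beta\in(0,1]$ and $\Gamma\ge\max(\|J\|_2,\|P\|_2\|Q\|_2)$. Call $K_k^{ij}$ *strong* if $|K_k^{ij}|>d^{-\alpha}\Gamma^k$.

**Assumption A.**

(i) Every strong entry is diagonal.

(ii) For each neuron $i$, the self-loop gain
$$
s_i=\sum_{k:\,K_k^{ii}\text{ strong}}(K_k^{ii})^2\rho_2^{-2k}
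$$
is at most $1-\beta$.

Condition (i) says that distinct neurons interact weakly. It permits the large diagonal responses created by leaks and by symmetric or antisymmetric weights. Formula (2) always gives $s_i\le1$. Condition (ii) therefore only excludes a single neuron that sustains almost all of the mean-square growth by itself.

**Theorem 3 (Lyapunov exponent under neuron-wise noise).** *Let the $X_t$ be given by (1), with $d\ge16$. Under Assumption A,*
$$
0\le\rho_2-\rho_0\le C_{\alpha,\beta}\,\Gamma\,\frac{\log\log d}{\sqrt{\log d}} .
$$
*If there are no strong entries, the bound improves to $C_\alpha\Gamma\log\log d/\log d$. Even in that case the gap can be as large as $c\,\Gamma/\log d$.*

To illustrate, consider Gaussian dropout $(I+\sigma G_t)W$ with $W$ orthogonal and $0<\sigma\le1$. Here $\rho_{\det}=1$ and $\rho_2=\sqrt{1+\sigma^2}$.

- If $W=I$, then $s_i=1$ for large $d$, and $\rho_0=\exp\mathbb E\log|1+\sigma g|$. This is below one for small $\sigma$, so condition (ii) cannot be dropped.
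- If $W$ is a normalized symmetric Hadamard matrix, then $s_i\le1/(2+\sigma^2)$. Theorem 3 gives $\rho_0\to\sqrt{1+\sigma^2}$ as $d\to\infty$.

The same noise thus stabilizes the uncoupled network and destabilizes the densely coupled one.

## 6 Implications for Inference and Nonlinear Networks

Let $\Phi_T(v)$ be the product obtained by replacing each noise vector $g_t$ with a deterministic vector $v_t$. The choice $v=0$ is the network used at inference. In (1), other choices represent adversarial errors in the neuron gains.

**Corollary 1 (Removing the noise).** *Suppose that the factors are identically distributed and that Theorem 1 or Theorem 3 applies, with error bound $\varepsilon$. If $\|v_t\|\le r$ for all $t$, then*
$$
\limsup_{T\to\infty}\|\Phi_T(v)\|_2^{1/T}\le(\rho_0+\varepsilon)\sqrt{1+r^2}.
$$
*In particular, $\rho_{\det}\le\rho_0+\varepsilon$.*

This changes the role of multiplicative noise in wide networks. Up to $\varepsilon$, it makes stability harder to achieve. Weights that pass this harder test are stable without noise and tolerate worst-case perturbations. The products controlled by Corollary 1 are also the ones that enter the classification margin bound of [1].

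Theorem 1 applies to nonlinear networks after conditioning on the trajectory. Let $a$ be continuously differentiable with $|a'|\le1$. For any deterministic input sequence and initial state, consider
$$
h_t=h_{t-1}+\delta\Big[Ah_{t-1}+a\big((W+\sigma d^{-1/2}\Xi_t)h_{t-1}+Ux_t+b\big)\Big].
$$
Put $u_t=h_{t-1}/\|h_{t-1}\|$, taking a fixed unit vector if $h_{t-1}=0$. Let $\mathcal G$ be the $\sigma$-field generated by all the vectors $\Xi_tu_t$. These vectors determine the trajectory.

**Corollary 2 (Nonlinear networks).** *Let $d\ge64$, $\Gamma=1+\delta(\|A\|_2+\|W\|_2+\sigma)$ and $\Phi_T=\partial h_T/\partial h_0$. Almost surely,*
$$
\limsup_{T\to\infty}\Big|\,\|\Phi_T\|_2^{1/T}-\mathbb E\big[\|\Phi_T\|_2^2\,\big|\,\mathcal G\big]^{1/2T}\Big|\le C\,\Gamma\,\frac{\log\log d}{\log d}.
$$

The conditional mean-square growth is computed by a linear covariance recursion along the realized trajectory.

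## 7 Conclusion

For the noise models studied here, the Lyapunov exponent of a wide network is asymptotically its mean-square exponent. Stochastic stabilization is then confined to a vanishing window, whose order we determined exactly for diffuse noise.

The results are asymptotic, and the examples show that slow convergence is unavoidable for arbitrary weights. Our proofs use that each Jacobian is affine in its noise, so they do not pass to continuous time. We also leave open the optimal rate in Theorem 3 and the case of neuron-wise noise along a general nonlinear trajectory.

---

# Supplementary Material (SM)

## A Notation and Background

Let $g=(g_1,\dots,g_T)$ consist of independent standard Gaussian vectors, which we call blocks. A map $F$ into a finite-dimensional real space with seminorm $|\cdot|$ is *multi-affine* if it is affine in each block. Write
$$
\|F\|_{L^q}=(\mathbb E|F(g)|^q)^{1/q},\qquad r_q(F)=\|F\|_{L^q}^{1/T},\qquad r_0(F)=\exp\big(T^{-1}\mathbb E\log|F(g)|\big).
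$$
For a subset $E$ of a line, $|E|$ denotes its length. We use the following known results.

- **Localization** [18]. Let $f_1,f_2$ be integrable lower semicontinuous functions on $\mathbb R^n$ with positive integrals. There are points $x,y$ and an affine function $\lambda\ge0$ on $[0,1]$ such that $\int_0^1\lambda(u)^{n-1}f_j((1-u)x+uy)\,\mathrm du>0$ for $j=1,2$.
- **Remez inequality.** Let $p$ be a real polynomial of degree at most $N$, and let $E$ be a subset of positive length of an interval $I$. Then $\sup_I|p|\le(4|I|/|E|)^N\sup_E|p|$.
- **Small balls** ([16], degree one). If $Y$ is an affine function of a Gaussian vector and $\mathbb E|Y|>0$, then $\mathbb P(|Y|\le u\,\mathbb E|Y|)\le Cu$ for all $u>0$.
- **Hypercontractivity.** A real Gaussian polynomial of degree $k$ satisfies $\|p\|_{L^q}\le q^{k/2}\|p\|_{L^2}$ for $q\ge2$.
- **Lieb–Thirring inequality.** For positive semidefinite $A,B$ and $r\ge1$, $\operatorname{tr}(BAB)^r\le\operatorname{tr}(B^rA^rB^r)$.

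**Organization.** Section B proves a comparison inequality for multi-affine maps. Section C proves Theorems 1 and 2, Section D proves Theorem 3, and Section E proves the corollaries.

## B A Comparison Inequality for Multi-Affine Maps

Expand $F(g+\theta)=\sum_{k\ge0}F_k(g;\theta)$, where $F_k$ is homogeneous of degree $k$ in $\theta$.

**Proposition 1.** *Let $F$ be multi-affine in $T$ blocks, with $L\ge2$ and $T\ge L^2$. Suppose that a continuous function $M$ satisfies $\|M\|_{L^8}\le\Gamma^T$ and*
$$
|F_k(g;\theta)|\le M(g)\quad\text{for all }g,\ k\ge0\text{ and }\|\theta\|\le e^L\sqrt T. \tag{3}
$$
*Then $r_4(F)\le r_0(F)+C\,\Gamma\log L/L$.*

The proof uses two lemmas. The first controls moderate deviations of $\log|F|$.

**Lemma 1.** *If $F$ is multi-affine and $|F|\not\equiv0$, then for all $u>0$,*
$$
\mathbb P\Big(\big|\log|F|-\mathbb E\log|F|\big|\ge C(\sqrt{Tu}+u)\Big)\le2e^{-u}.
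$$

*Proof.* Let $\mathbb E_t$ integrate over $g_t$ alone. For almost every value of the other blocks, $\mathbb E_t|F|>0$. The small-ball inequality and Markov's inequality then give conditional probability at most $Ce^{-u}$ to the event $\big|\log|F|-\log\mathbb E_t|F|\big|>u$. Hence
$$
\mathbb E_t\exp\Big(\tfrac12\big|\log|F|-\mathbb E_t\log|F|\big|\Big)\le C .
$$
The Doob martingale of $\log|F|$ has increments
$$
D_t=\mathbb E\big[\log|F|-\mathbb E_t\log|F|\ \big|\ g_1,\dots,g_t\big].
$$
By Jensen's inequality, $\mathbb E_te^{|D_t|/2}\le C$. Since $\mathbb E_tD_t=0$, Taylor expansion gives $\mathbb E_te^{\lambda D_t}\le e^{C\lambda^2}$ for $|\lambda|\le1/4$. Iterating over $t$ and applying Chernoff's bound proves the claim. ∎

The second lemma turns one tail bound into a much stronger one. It is a Gaussian variant of the dilation argument used in [17], restricted to short segments.

**Lemma 2.** *Let $s,\kappa\ge1$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $\mathcal A,\mathcal B$ be disjoint open sets with $\gamma(\mathcal A^c)<e^{-s-2}$. Suppose that $\mathcal B$ meets no segment $I$ satisfying*
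$$
0<|I|\le\sqrt{8\kappa s},\qquad |I\cap\mathcal A|\ge\frac{|I|}{2\kappa}. \tag{4}
$$
*Then $\gamma(\mathcal B)\le e^{-\kappa s}$.*

*Proof.* Suppose otherwise. Apply localization to the Gaussian density multiplied by $\mathbf 1_{\mathcal A}-1+e^{-s-2}$ and by $\mathbf 1_{\mathcal B}-e^{-\kappa s}$. This gives a probability measure $\mu$ on a segment with
$$
\mu(\mathcal A^c)<e^{-s-2},\qquad \mu(\mathcal B)>e^{-\kappa s}.
$$
The segment is not a point, because it meets both $\mathcal A$ and $\mathcal B$. In arc length, $\mu$ has a continuous density $p$ for which $\log p(x)+x^2/2$ is concave.

Let $p$ attain its maximum $p_0$ at $x_0$, and put $I_u=\{p\ge p_0e^{-u}\}$. This interval has three properties.

1. $|I_u|\le\sqrt{8u}$, because $p(x)\le p_0e^{-(x-x_0)^2/2}$.
2. $|I_{\kappa u}|\le\kappa|I_u|$, by concavity of $\log p$.
3. $\mu(I_u^c)\le e^{-u}$. Indeed, suppose the right endpoint $x_1$ of $I_u$ is interior to the segment. Concavity gives $p(x_1+y)\le e^{-u}p(x_0+y)$ for $y\ge0$. Integrate in $y$, and argue likewise on the left.

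Property 3 gives $p_0|I_s|\ge1-e^{-1}$. Therefore
$$
|I_s\setminus\mathcal A|\le\frac{e^s\mu(\mathcal A^c)}{p_0}\le\frac{e^{-2}}{p_0}\le\frac{|I_s|}2 .
$$
By properties 1 and 2, $I_{\kappa s}$ satisfies (4), so it misses $\mathcal B$. Property 3 now gives $\mu(\mathcal B)\le e^{-\kappa s}$, a contradiction. ∎

*Proof of Proposition 1.* Write $r_q=r_q(F)$ and $R=e^L$. The case $k=0$ of (3) gives $|F|\le M$, so $r_4\le\Gamma$. We may therefore assume that $r_4>0$ and that $L$ exceeds a large universal constant. Put
$$
H=1+\log(\Gamma/r_4).
$$
If $H>L$, then $r_4\le\Gamma e^{1-L}$ and we are done. So assume $1\le H\le L$, and set
$$
s=\frac T{L^2},\qquad N=\Big\lceil\frac{4HT}{L}\Big\rceil\le\frac{5HT}L,\qquad \kappa_*=\frac{RT}{8s}.
$$
Lemma 1 with $u=s+3$ provides $m>0$ such that
$$
\mathbb P(|F|\ge m)<e^{-s-2},\qquad \log m\le T\log r_0+CT/L. \tag{5}
$$
Let $\mathcal A=\{|F|<m\}$.

*Step 1: a tail bound.* Fix $\kappa\in[1,\kappa_*]$, and let $g$ lie on a segment $I$ satisfying (4). Then $|I|\le\sqrt{RT}$. By (3) and homogeneity, $|F_k(g;\theta)|\le M(g)R^{-k/2}$ whenever $g+\theta\in I$.

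On $I$, the Taylor polynomial of $F$ of degree $N$ about $g$ therefore differs from $F$ by at most $M(g)R^{-N/2}$. Compose this polynomial with a linear functional that is dominated by $|\cdot|$ and attains $|F(g)|$. The Remez inequality on $I\cap\mathcal A$ gives
$$
|F(g)|\le(8\kappa)^N\big(m+M(g)R^{-N/2}\big).
$$
Define the continuous function $Y\ge0$ by $|F|=(8Y)^N(m+MR^{-N/2})$. We have shown that Lemma 2 applies to $\mathcal B=\{Y>\kappa\}$. Thus
$$
\mathbb P(Y>\kappa)\le e^{-\kappa s},\qquad 1\le\kappa\le\kappa_*. \tag{6}
$$

*Step 2: integration.* By (6), $\min(Y,\kappa_*)$ is stochastically dominated by $1+\mathsf e/s$, where $\mathsf e$ is a standard exponential variable. Its $L^{8N}$ norm is at most $1+8N/s\le41L^2$. Split according to whether $Y\le\kappa_*$, and apply Hölder's inequality to each part:
$$
\|F\|_{L^4}\le(328L^2)^N\big(m+\Gamma^TR^{-N/2}\big)+\Gamma^Te^{-RT/64}.
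$$
For large $L$ we have $328L^2\le R^{1/4}$ and $R/64\ge H$. Each of the two terms containing $\Gamma^T$ is then at most $\Gamma^Te^{-HT}=e^{-T}\|F\|_{L^4}$. Absorbing them on the left gives $\|F\|_{L^4}\le2(328L^2)^Nm$. With (5),
$$
\log(r_4/r_0)\le CH\,\frac{\log L}{L}.
$$
Finally, $r_4-r_0\le r_4\log(r_4/r_0)$ and $r_4H\le\Gamma$. ∎

## C Diffuse Noise: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The lower bound is Jensen's inequality. For the upper bound, divide $X_t$ by $\Gamma_t$, so that every $\Gamma_t$ equals one. The map $F=\Phi_T$ is multi-affine.

If $\|\theta\|\le e^L\sqrt T$, then $\sum_te^{-L}\|\theta_t\|\le T$. Expanding the product gives
$$
\sum_k|F_k(g;\theta)|\le\prod_t\big(\|X_t\|_2+e^{-L}\|\theta_t\|\big)\le e^T\prod_t\big(1+\|X_t\|_2\big)=:M(g).
$$
The variable $\|X_t\|_2$ is a $1$-Lipschitz function of $g_t$ with mean at most one. Gaussian concentration bounds its $L^8$ norm by a universal constant. By independence, $\|M\|_{L^8}\le C^T$.

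Apply Proposition 1 and use $r_2\le r_4$. For identically distributed factors, let $T\to\infty$. ∎

For Theorem 2 we make a network compute a multi-affine imitation of $Z^k$, where $Z$ is standard Gaussian. For even $k$, the mean of $Z^k$ is about $(k/e)^{k/2}$, while its typical size is only $e^{O(k)}$.

*Proof of Theorem 2.* Let $k$ be the largest even integer at most $L^{1/3}$, and put $n=k^4$. Write $[z^k]$ for the coefficient of $z^k$. For independent scalar standard Gaussians $g_1,\dots,g_n$, define
$$
\pi(g)=\frac{k!}{(k-1)!!}\,[z^k]\;e^{z^2/2}\prod_{t=1}^n\Big(1+\frac{zg_t}{\sqrt n}\Big)=\sum_{j=0}^kc_j\,\mathrm{el}_j(g),
$$
where $\mathrm{el}_j$ is the $j$th elementary symmetric polynomial. Comparing coefficients gives $c_0=1$ and $0\le c_j\le(k/n)^{j/2}\le2^{-j}$.

For all complex $w$ we have $\log|1+w|\le\operatorname{Re}(w-w^2/2)+C|w|^3$. Cauchy's estimate on $|z|=k$, together with $k!\le k^k$, gives
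$$
\log\big((k-1)!!\,|\pi|\big)\le\frac k{\sqrt n}\Big|\sum_tg_t\Big|+\frac{k^2}2\Big|1-\frac1n\sum_tg_t^2\Big|+\frac{Ck^3}{n^{3/2}}\sum_t|g_t|^3 .
$$
The right side has expectation at most $Ck$. Since $(k-1)!!\ge(k/2e)^{k/2}$, for large $k$,
$$
\mathbb E\log|\pi|\le-\tfrac14k\log k. \tag{7}
$$

Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Let $\mathsf N$ be the shift $e_j\mapsto e_{j+1}$, with $\mathsf Ne_k=0$. Consider the following list of matrices, applied in order:

1. $n$ copies of $I+e^{-L}g\mathsf N$, each with a fresh Gaussian $g$;
2. $kL$ copies of $\operatorname{diag}(e^{j/k})_{j=0}^k$;
3. the rank-one matrix $e_0(c_0,\dots,c_k)$.

Start from $e_0$. After the first stage, coordinate $j$ equals $e^{-Lj}\mathrm{el}_j(g)$. After the second it equals $\mathrm{el}_j(g)$. The third stage returns $\pi(g)e_0$. The list has length $p=n+kL+1\le3kL$.

Now let $X$ act on a direct sum of $p$ copies of $\mathbb R^{k+1}$. It sends copy $j$ to copy $j+1$ modulo $p$ through the $j$th matrix of the list, with one scalar Gaussian shared by all blocks. Then $\sigma_*(X)=e^{-L}$ and $\mathbb E\|X\|_2\le4$.

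Under independent copies of $X$, each summand runs through the list cyclically with fresh noise at every step. After its first visit to the third stage, each full cycle multiplies it by an independent copy of $\pi$. Without noise, the multiplier is $\pi(0)=1$. Hence $\rho_{\det}=1$, and (7) gives
$$
\log\rho_0=\frac{\mathbb E\log|\pi|}{p}\le-\frac{\log k}{12L}\le-c\,\frac{\log L}{L}. \qquad∎
$$

## D Neuron-Wise Noise: Proof of Theorem 3

By scaling, assume $\Gamma=1$ and $\|J\|_2,\|P\|_2,\|Q\|_2\le1$. Then $\mathbb E\|X_tv\|^2\le2\|v\|^2$, so $\rho_2\le\sqrt2$. We may therefore assume that $d$ is large in terms of $\alpha$ and $\beta$. In this section the quantities $r_q$ refer to the Frobenius norm, and $T\to\infty$ with $d$ fixed.

### D.1 The Path Expansion

Expanding the product gives
$$
\Phi_T=J^T+\sum_{n\ge1}\ \sum_{1\le t_1<\dots<t_n\le T}J^{T-t_n}P\,G_{t_n}K_{t_n-t_{n-1}}\cdots K_{t_2-t_1}G_{t_1}\,QJ^{t_1-1}. \tag{8}
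$$
A *path* is a sequence $(t_1,i_1),\dots,(t_n,i_n)$ with increasing times. It contributes the monomial $\prod_jg_{t_j}^{i_j}$ to (8), and these monomials are orthonormal. With $\mathcal K(r)=\sum_kr^{-2k}K_k\circ K_k$, we obtain
$$
\sum_{T\ge1}r^{-2T}\mathbb E\|\Phi_T\|_F^2=\sum_{T\ge1}r^{-2T}\|J^T\|_F^2+\sum_{n\ge0}y^\top\mathcal K(r)^nz,
$$
where $y^i=\sum_{k\ge0}r^{-2k}\|J^kPe_i\|^2$ and $z^i=\sum_{k\ge1}r^{-2k}\|e_i^\top QJ^{k-1}\|^2$.

This sum is finite if $r>\operatorname{spr}(J)$ and $\operatorname{spr}\mathcal K(r)<1$. Conversely, let $r>\rho_2$, so that $r>\operatorname{spr}(J)$. The entries of $\sum_{n\ge1}\mathcal K(r)^n$ add up to $\sum_{T\ge1}r^{-2T}\mathbb E\|Q\Phi_{T-1}P\|_F^2$, which is finite. Hence $\operatorname{spr}\mathcal K(r)<1$. This proves (2).

Put $\eta=d^{-\alpha}$. Write $K_k=S_k+E_k$, where $S_k$ holds the strong entries. Then $S_k$ is diagonal, and
$$
\|S_k\|_2\le1,\qquad \|E_k\|_2\le2,\qquad \|E_k\|_{\max}\le\eta .
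$$
Every row of $S_k$ and of $E_k$ has Euclidean norm at most one.

Substituting in (8) gives at most $3^T$ *words*. Apart from $J^T$, each word has the form
$$
V'\Delta_mE\Delta_{m-1}\cdots E\Delta_1V,\qquad \|V\|_2,\|V'\|_2\le1,
$$
where subscripts on $E$ are suppressed. Each *run* $\Delta_j=GSG\cdots SG$ is diagonal.

Fix an integer $\ell\ge1$. Let $\Psi_T$ be the sum of $J^T$ and all words whose runs contain at most $\ell$ factors $G$ each. The map $\Psi_T$ is multi-affine. Since $S_k$ and $E_k$ have disjoint supports, each path contributes to only one word. Consequently
$$
\mathbb E\langle\Phi_T,\Psi_T\rangle_F=\mathbb E\|\Psi_T\|_F^2. \tag{9}
$$

### D.2 Two Estimates for the Truncated Product

**Lemma 3.** *With $x=(1-\beta)^\ell$, we have $\limsup_{T}r_2(\Psi_T)\ge\rho_2\sqrt{1-x}$.*

*Proof.* The sequence $\mathbb E\|\Phi_T\|_F^2$ is submultiplicative, so it is at least $\rho_2^{2T}$. Hence $\sum_T\rho_2^{-2T}\mathbb E\|\Phi_T\|_F^2=\infty$.

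View this series as a sum over paths of all durations. Fix the initial and final lags, the neuron of each run, and the lags between runs. Then sum over the number and the lags of the strong steps inside each run. A run at neuron $i$ contributes the factor $\sum_{j\ge0}s_i^j$.

In $\Psi_T$ only the terms $j<\ell$ remain, and they make up a fraction $1-s_i^\ell\ge1-x$. A path of duration $T$ has at most $T$ runs. Therefore
$$
\sum_T(1-x)^{-T}\rho_2^{-2T}\mathbb E\|\Psi_T\|_F^2=\infty,
$$
which proves the claim. ∎

**Lemma 4.** *Let $L=\alpha\log d/(4\ell)\ge2$. For all large $T$,*
$$
r_4(\Psi_T)\le r_0(\Psi_T)+C_\alpha\frac{\log L}{L}.
$$

*Proof.* We verify (3). Put $R=e^L$ and $q=12/\alpha\ge8$.

*Step 1: moments of subwords.* Let $\|\cdot\|_{S_q}$ be the Schatten norm. For a fixed matrix $Y$, the Lieb–Thirring inequality gives
$$
\mathbb E\|G_tY\|_{S_q}^q\le\mathbb E\operatorname{tr}\big(|G_t|^q(YY^\top)^{q/2}\big)\le q^{q/2}\|Y\|_{S_q}^q .
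$$
Now let $Y$ be a product of $k$ independent factors $G_t$ and at most $k+1$ deterministic factors of norm at most $2$. Iterating the last bound gives
$$
\big\|\,\|Y\|_2\big\|_{L^q}\le2d^{1/q}(2\sqrt q)^k. \tag{10}
$$

Suppose in addition that $Y$ is a subword beginning and ending with a factor $E$. By orthogonality, $\mathbb E(Y\circ Y)$ is the matrix product of the entrywise squares of its deterministic factors. The rightmost of these squares has entries at most $\eta^2$, and the others have row sums at most one. So $\mathbb E(Y^{ij})^2\le\eta^2$. Hypercontractivity and a sum over the entries give
$$
\big\|\,\|Y\|_{\max}\big\|_{L^q}\le d^{2/q}\,\eta\,q^{k/2}. \tag{11}
$$

*Step 2: shifting the noise.* Let $\|\theta\|\le R\sqrt T$. Replace each $G_t$ in $\Psi_T$ by $G_t+\operatorname{diag}(\theta_t)$ and expand. This produces at most $6^T$ terms, each homogeneous in $\theta$. Terms free of $\theta$ are bounded by (10).

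Consider any other term, and let $\Theta$ be the set of times at which it uses $\theta$. Call a run *marked* if it contains such a time. If there are $\nu$ marked runs, then $|\Theta|\le\ell\nu$, and the term has the form
$$
Y_\nu\Delta^{(\nu)}Y_{\nu-1}\cdots Y_1\Delta^{(1)}Y_0 .
$$
The $Y_j$ are free of $\theta$, and each of $Y_1,\dots,Y_{\nu-1}$ begins and ends with a factor $E$.

By Hölder's inequality, $\operatorname{diag}(w)$ maps $\ell^4$ to $\ell^{4/3}$ with norm at most $\|w\|$. By Riesz–Thorin interpolation, a matrix $Y$ maps $\ell^{4/3}$ to $\ell^4$ with norm at most $(\|Y\|_2\|Y\|_{\max})^{1/2}$. At the two ends we use the contractive inclusions $\ell^{4/3}\subset\ell^2\subset\ell^4$.

Let $D_j$ be the product of the remaining Gaussian factors in $\Delta^{(j)}$. The spectral norm of the term is at most
$$
\|Y_0\|_2\,\|Y_\nu\|_2\prod_{j=1}^{\nu-1}\big(\|Y_j\|_2\|Y_j\|_{\max}\big)^{1/2}\ \prod_{j=1}^{\nu}\|D_j\|_2\ \prod_{t\in\Theta}\|\theta_t\| . \tag{12}
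$$
The last product is at most $R^{\ell\nu}\exp(\sum_t\|\theta_t\|/R)\le R^{\ell\nu}e^T$. After this replacement, (12) is a continuous function of $g$ alone.

The matrices $Y_j$ and $D_j$ involve disjoint sets of times, so they are independent. By (10) and (11), the resulting function has $L^q$ norm at most
$$
(C\sqrt q)^T\,d^{2/q}\eta^{-1/2}\big(d^{3/q}\eta^{1/2}R^\ell\big)^\nu .
$$
The last bracket equals $d^{\alpha/4-\alpha/2+\alpha/4}=1$.

Let $M$ be $\sqrt d$ times the sum of these bounds over all terms, including those free of $\theta$. Then (3) holds for the Frobenius norm, and $\|M\|_{L^8}\le C_\alpha^T$ for large $T$. Proposition 1 completes the proof. ∎

### D.3 Completion of the Proof

If there are no strong entries, take $\ell=1$. Then $\Psi_T=\Phi_T$, and Lemma 4 gives the improved bound as $T\to\infty$.

In general, take $\ell=\lceil\beta^{-1}\log\log d\rceil$. Let $\varepsilon$ be the error term in Lemma 4. Then
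$$
x\le\frac1{\log d},\qquad \varepsilon\le C_{\alpha,\beta}\frac{(\log\log d)^2}{\log d}.
$$
Let $\mathcal E$ be the event $\|\Phi_T\|_F>\frac12\|\Psi_T\|_{L^2}$. By (9) and Hölder's inequality,
$$
\|\Psi_T\|_{L^2}^2\le\tfrac12\|\Psi_T\|_{L^2}^2+\|\Phi_T\|_{L^2}\|\Psi_T\|_{L^4}\,\mathbb P(\mathcal E)^{1/4}.
$$
Thus
$$
\mathbb P(\mathcal E)\ge\frac1{16}\left(\frac{r_2(\Psi_T)^2}{r_2(\Phi_T)\,r_4(\Psi_T)}\right)^{4T}.
$$

By Lemma 3, along some subsequence $r_2(\Psi_T)$ converges to a number $\tilde r\ge\rho_2\sqrt{1-x}$. Also $r_2(\Phi_T)\to\rho_2$, and Lemma 4 gives $r_4(\Psi_T)\le r_2(\Psi_T)+\varepsilon$. For large $T$ in this subsequence we therefore have
$$
\mathbb P(\mathcal E)>2e^{-uT},\qquad u=C(x+\varepsilon/\rho_2).
$$
Lemma 1, applied to $\Phi_T$ with parameter $uT$, now forces
$$
\log\big(\tfrac12\|\Psi_T\|_{L^2}\big)\le\mathbb E\log\|\Phi_T\|_F+CT(\sqrt u+u).
$$
Dividing by $T$ and passing to the limit gives $\log(\rho_2/\rho_0)\le C(x+\sqrt u+u)$. Since $\rho_2\le\sqrt2$ and $x,\varepsilon\le1$,
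$$
\rho_2-\rho_0\le\rho_2\log(\rho_2/\rho_0)\le C(\sqrt x+\sqrt\varepsilon).
$$
This is the claimed bound.

For the last assertion, let $d=4^{m-1}$. Choose orthonormal vectors $w_1,\dots,w_m$ with entries $\pm d^{-1/2}$, for example rows of a normalized Hadamard matrix. Put
$$
J=2\sum_{j<m}w_{j+1}w_j^\top,\qquad P=w_1w_1^\top,\qquad Q=w_1w_m^\top .
$$
The only nonzero response matrix is $K_m=2^{m-1}w_1w_1^\top$, and none of its entries is strong for $\Gamma=2$. Each cycle of $m$ steps multiplies a vector $w_j$ by $2^{m-1}w_1^\top G_tw_1$, which is a standard Gaussian $Z$. Hence $\rho_2=1$ and
$$
\rho_0=\exp\big(m^{-1}\mathbb E\log|Z|\big)\le1-\frac{c}{\log d}. \qquad∎
$$

## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Since $\Phi_T$ is multi-affine,
$$
\Phi_T(v)=\mathbb E\Big[\Phi_T(g)\prod_t\big(1+\langle v_t,g_t\rangle\big)\Big].
$$
The Cauchy–Schwarz inequality gives $\|\Phi_T(v)\|_2\le(\mathbb E\|\Phi_T\|_2^2)^{1/2}(1+r^2)^{T/2}$. Take $T$th roots and use $\rho_2\le\rho_0+\varepsilon$. ∎

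*Proof of Corollary 2.* Put $\zeta_t=\Xi_tu_t$, and decompose
$$
\Xi_t=\zeta_tu_t^\top+\Xi_t(I-u_tu_t^\top).
$$
The vector $u_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. By rotational invariance and induction on $t$, the $\zeta_t$ are independent standard Gaussian vectors. Moreover, given $\mathcal G$, the second summands are independent and distributed as $\Xi_t'(I-u_tu_t^\top)$ for fresh copies $\Xi_t'$.

The Jacobians are
$$
X_t=I+\delta A+\delta D_t(W+\sigma d^{-1/2}\Xi_t),
$$
where $D_t$ is diagonal and $\mathcal G$-measurable, with $\|D_t\|_2\le1$. Given $\mathcal G$, they are therefore independent Gaussian matrices. Since $\mathbb E\|\Xi_t'\|_2\le2\sqrt d$, Theorem 1 applies conditionally with
$$
L=\tfrac12\log d,\qquad \Gamma_t=\Gamma\big(2+\|\zeta_t\|/\sqrt d\big).
$$
By the law of large numbers, the geometric mean of the $\Gamma_t$ is eventually at most $4\Gamma$.

If some $\Phi_T$ vanishes identically given $\mathcal G$, both terms in the statement are zero from then on. Otherwise, apply Lemma 1 conditionally with $u=2\log T$. The Borel–Cantelli lemma gives
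$$
\frac1T\Big(\log\|\Phi_T\|_2-\mathbb E\big[\log\|\Phi_T\|_2\,\big|\,\mathcal G\big]\Big)\to0
$$
almost surely. Combining this with the conditional form of Theorem 1 proves the corollary. ∎
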